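\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\diam}{\operatorname{diam}}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\title{\bf A Zero--One Law for Identifiable Computer Model Calibration under Gaussian Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a computer model is imperfect, its calibration parameter has to be defined before it can be estimated. This paper determines when some definition can be estimated, uniformly over all discrepancies, at the rate that would be available with no discrepancy. The errors are Gaussian with known variance, the parameter lies in a bounded subset of a separable Banach space, and the rate is any $r_n\downarrow0$ with $\sqrt n\,r_n$ nondecreasing. The answer is a dichotomy in the norm that measures the error. If the space does not contain the spaces $\ell_1^d$ uniformly, as for $L_q$ with $1<q<\infty$, then every computer model admits such a definition, with values in the closed convex hull of the parameter set. Otherwise there is a model whose parameter is $\sqrt n$-estimable without discrepancy, but for which no definition with values in the closed linear span of the parameter set is uniformly consistently estimable. The positive result is constructive and gives finite-sample confidence regions. For norms of type 2, including Hilbert norms, it also holds for independent observations from an arbitrary distribution.
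\end{abstract}

\section{Introduction}

Much scientific knowledge now takes the form of computer models, and nearly all of them contain parameters that must be learned from experiments. This task is called \emph{calibration}. Its central difficulty is that the model is usually wrong at every parameter value.

In the formulation of \citet{KO}, a physical reality $\zeta$ is measured at inputs $x_1,\dots,x_n$ and compared with a simulator $\eta_\theta=\eta(\cdot,\theta)$:
\begin{equation}\label{eq:model}
y_i=\zeta(x_i)+\varepsilon_i,\qquad \zeta=\eta_\theta+\delta .
\end{equation}
If the discrepancy $\delta$ is unrestricted, then $\zeta$ does not determine $(\theta,\delta)$. \citet{WSL} and \citet{TW15} removed the ambiguity by declaring the parameter to be the best fit,
\begin{equation}\label{eq:best}
\theta_0(\zeta)=\operatorname*{argmin}_{\theta\in\Theta}\int(\zeta-\eta_\theta)^2\,dF,
\end{equation}
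where $F$ is the design distribution. They proved $\sqrt n$-consistency for a finite-dimensional parameter, at a fixed reality for which the minimum is nondegenerate. \citet{WSL} also pointed out that other identifiable definitions are possible. Best fits in other norms are studied by \citet{TW16} and \citet{ZW}, and \citet{Plumlee} adapts the Bayesian approach to such targets.

The purpose of a definition is to give statements of uncertainty something to be about. Since the discrepancy is unknown, those statements should hold uniformly over it. Definition~\eqref{eq:best} does not allow this. For every compact nonconvex family of simulator outputs, its worst-case estimation error stays bounded away from zero (Section~\ref{sec:ident}). The failure could be a defect of this one definition, or it could be an unavoidable cost of admitting discrepancy. We therefore ask:
\begin{quote}
Is there a definition, not depending on the sample size, that returns the correct parameter when the simulator is exact and can be estimated just as fast when it is not?
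\end{quote}
We answer this for bounded parameter sets, which may consist of functions, and for all rates $r_n\downarrow0$ with $\sqrt n\,r_n$ nondecreasing. The first three results below concern Gaussian errors of known variance.
\begin{enumerate}
\item If the error is measured in a $K$-convex norm, the answer is yes for every simulator. This covers Hilbert norms and the $L_q$ and Sobolev norms with $1<q<\infty$. The definition takes values in the closed convex hull of the parameter set. No smoothness is required of the simulator or of the discrepancy.
\item For every other norm on a separable Banach space, some simulator has a $\sqrt n$-estimable parameter for which no definition with values in the closed linear span of the parameter set is uniformly consistently estimable.
\item For $d$ parameters and an arbitrary norm, the loss is at most a factor of order $\log d$. For some norms a positive power of $\log d$ is necessary.
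\item For norms of type 2, the positive result holds for independent observations from any distribution. This accommodates random designs, unknown error laws and emulators.
\end{enumerate}

Outside calibration, the choice of a target under misspecification has a long history. \citet{Beran} and \citet{Rieder} construct functionals that behave well near regular parametric models, and \citet{DL} exhibit pathologies of minimum distance functionals away from the model. \citet{Buja} and \citet{VD} develop model-free versions of particular regression parameters. \citet{RST} and \citet{BS} show that misspecification can slow down the rates for problems based on best approximation. We know of no earlier characterization of when the rate can be kept by a suitable choice of target. The closest results in form are extension theorems: those for Lipschitz maps \citep{JL,MN}, and that of \citet{BCSZ} for private algorithms. They extend a continuity property. What has to be extended here is estimability from noisy data, at all sample sizes at once.

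Section~\ref{sec:approach} constructs the definition and its estimator, and Section~\ref{sec:uq} gives confidence regions. The theorems are stated in Section~\ref{sec:theory}. Section~\ref{sec:app} applies them to least squares calibration, and Section~\ref{sec:conc} concludes. Proofs are in the supplement that follows.

\section{The Proposed Approach}\label{sec:approach}

We start from any estimator that works when the simulator is exact, which we call the \emph{pilot}. We use it first to define a parameter for every reality, and then to estimate that parameter.

\subsection{A Stable Identifiable Formulation}\label{sec:ident}

Let $\Omega$ be the set of all realities, and let $Y_n$ denote the data at sample size $n$. We consider two sampling schemes.
\begin{itemize}
\item[(G)] $\Omega$ is a separable Hilbert space $\cH$, and $Y_n=\zeta+\sigma n^{-1/2}\xi$. Here $\sigma>0$ is known, and $\xi$ has independent $N(0,1)$ coordinates in an orthonormal basis.
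\item[(I)] $\Omega$ is the set of all probability laws on a measurable space, and $Y_n$ consists of $n$ independent draws.
\end{itemize}
With $\cH=L_2(F)$, scheme (G) is the white noise form of~\eqref{eq:model}. For a fixed design with empirical distribution $F_n$ and $N(0,\sigma^2)$ errors, it holds exactly with $\cH=L_2(F_n)$. In that case the design is held fixed, and $Y_k$ means the same design observed with error variance $\sigma^2n/k$.

On a subset $\Omega_0\subset\Omega$ the parameter has an accepted value $\vartheta(\omega)$ in a Banach space $(\B,\|\cdot\|)$. The main example is $\Omega_0=\{\eta_\theta:\theta\in\Theta\}$ with $\vartheta(\eta_\theta)=\theta$. Write $\Theta=\vartheta(\Omega_0)$, and let $\cC$ be its closed convex hull. An \emph{identifiable definition} is a map $T:\Omega\to\B$ that equals $\vartheta$ on $\Omega_0$. Its difficulty is measured by
\[
\cR_n(T)=\inf_{\hat T}\,\sup_{\omega\in\Omega}\E_\omega\|\hat T(Y_n)-T(\omega)\|.
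\]

To see why the best fit fails, suppose under (G) that $\zeta$ has two nearest points $g_1=\eta_{\theta_1}$ and $g_2=\eta_{\theta_2}$ in $\cG=\{\eta_\theta\}$. Such a $\zeta$ exists whenever $\cG$ is compact and not convex \citep[Chapter 12]{Deutsch}. For $0<t<1$, the reality $\zeta+t(g_i-\zeta)$ has $g_i$ as its unique nearest point. The two data distributions merge as $t\to0$. Hence the worst-case risk is at least $\|\theta_1-\theta_2\|/2$ for every $n$, even among realities with a unique best fit.

Now let $\hat\theta_k$ be pilots with values in $\cC$ and mean error at most $r_k$ on $\Omega_0$, where $r_k\downarrow0$. The idea is to follow the distribution of the pilot as the sample size grows, and to stop gradually when it no longer behaves as it would under an exact simulator. For $j\ge0$ put
\[
a_j=2^{-j}r_1,\qquad k_j=\min\{k:r_k\le a_j\},\qquad b_j=800a_j,\qquad R_j=34b_j .
\]
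Fix $c_0\in\Theta$ and let $\mu_0$ be the point mass at $c_0$. For $j\ge1$ let $\mu_j$ be the law of $\hat\theta_{k_j}$ under the reality $\omega$. The definition has two steps.
\begin{enumerate}
\item \emph{A path of centers.} Let
\begin{equation}\label{eq:center}
\pi_j(c,x)=c+(x-c)\min\Bigl\{1,\frac{R_j}{\|x-c\|}\Bigr\},\qquad
c_j=\int\pi_j(c_{j-1},x)\,d\mu_j(x).
\end{equation}
Set $c(a_j)=c_j$ and interpolate linearly. The path lies in $\cC$. Since $\|c_j-c_{j-1}\|\le R_j$, it is Lipschitz with constant $\Lambda=34\cdot800$, and so extends continuously to $[0,a_0]$.
\item \emph{A stopping point.} For $j\ge1$ let
\begin{equation}\label{eq:defect}
p_j=(\mu_j\otimes\mu_{j-1})\{(x,x'):\|x-x'\|>3b_j\},\qquad u_j=\min\{1,(200p_j-1)_+\}.
\end{equation}
Define
\begin{equation}\label{eq:T}
s=\sup_{j\ge1}a_{j-1}u_j^2,\qquad T(\omega)=c(s).
\end{equation}
\end{enumerate}
Thus $s$ is the resolution below which the pilots stop agreeing with one another. The square in~\eqref{eq:T} keeps the errors in the $u_j$ from accumulating over $j$, which matters at the parametric rate. The update~\eqref{eq:center} is a step of the location iteration for the estimator of \citet{Huber}. Comparison across resolutions goes back to \citet{Lepski}, and smoothing at a scale set by the distance from a set is the idea behind the extension theorem of \citet{Whitney}.

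\subsection{Estimation with a Known Simulator and Gaussian Errors}\label{sec:est}

Under (G), the data can be made less informative in two ways, using independent copies $\xi',\xi^{(1)},\xi^{(2)},\dots$ of $\xi$. For $k\le n$,
\[
Y_k^*=Y_n+\sigma(1/k-1/n)^{1/2}\xi'
\]
is a copy of $Y_k$. Also, $Y_{k\ell}$ splits into $\ell$ independent copies of $Y_k$, namely $Y_{k\ell}+\sigma k^{-1/2}(\xi^{(i)}-\bar\xi)$, where $\bar\xi$ is the average of $\xi^{(1)},\dots,\xi^{(\ell)}$.

Let $L$ be the largest $j\ge1$ with $2k_j\le n$, or $L=0$ if there is none. The estimator copies the two steps above for $1\le j\le L$.
\begin{enumerate}
\item Let $\hat\mu_j$ be the conditional law of $\hat\theta_{k_j}(Y^*_{k_j})$ given $Y_n$. Use it in~\eqref{eq:center}, starting from $\hat c_0=c_0$, to obtain centers $\hat c_j$ and a path $\hat c$ on $[a_L,a_0]$.
\item From $Y^*_{2k_j}$ produce independent draws from $\mu_j$ and $\mu_{j-1}$, by splitting it and reducing the second copy. Let $\hat p_j$ be the conditional probability, given $Y_n$, that the draws differ by more than $3b_j$. Define $\hat u_j$ from $\hat p_j$ as in~\eqref{eq:defect}, and put
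\[
\hat s=\max\Bigl\{a_L,\max_{1\le j\le L}a_{j-1}\hat u_j^2\Bigr\},\qquad \hat T_n=\hat c(\hat s).
\]
\end{enumerate}

\subsection{Estimation with an Emulator or an Unknown Error Law}

Under (I), divide the sample into $\lfloor n/k\rfloor$ disjoint blocks of size $k$, and let $Y_k^*$ be a block chosen at random. Splitting a sample has its usual meaning. With these changes, $\hat T_n$ is defined as above.

An observation may be a pair $(x_i,y_i)$ with arbitrary law. It may also carry a batch of randomly designed simulator runs, from which the pilot fits an emulator. The simulator is then part of the unknown reality, and $r_n$ includes the emulation error.

\section{Uncertainty Quantification using Replicates}\label{sec:uq}

Theorem~\ref{thm:main} bounds the mean error of $\hat T_n$ by $C_0\kappa r_n$, where $C_0$ is universal and $\kappa$ depends only on the norm and the sampling scheme. The majority device of \citet{NY} turns this into a confidence region.

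Given $0<\alpha<1$, let $\ell=\lceil8\log(1/\alpha)\rceil$. If $n<\ell$, take $\hat{\cC}_{n,\alpha}=\cC$. Otherwise let $k=\lfloor n/\ell\rfloor$, obtain $\ell$ independent copies of $Y_k$ from $Y_n$, and compute $\hat T_k$ on each. Let $\hat{\cC}_{n,\alpha}$ consist of the points of $\cC$ that lie within $4C_0\kappa r_k$ of more than half of these estimates. No estimate of the discrepancy is needed.

\section{Theoretical Results}\label{sec:theory}

For a random element $V$ write $\|V\|_{L_2}=(\E\|V\|^2)^{1/2}$. The \emph{$K$-convexity constant} $K(\B)$ is the least $K\in[0,\infty]$ such that
\[
\Bigl\|\sum_{i=1}^D\xi_i\,\E\{\xi_if(\xi)\}\Bigr\|_{L_2}\le K\|f(\xi)\|_{L_2}
\]
for all $D$ and all square integrable $f:\R^D\to\B$, where $\xi\sim N(0,I_D)$. We use two theorems of Pisier \citetext{\citealp{P82}; \citealp[Chapter 2]{P89}}.
\begin{itemize}
\item[(P1)] $K(\B)=\infty$ if and only if $\B$ \emph{contains the spaces $\ell_1^d$ uniformly}. This means that for every $d$ there is a linear map $J:\R^d\to\B$ with $\|z\|_1/2\le\|Jz\|\le\|z\|_1$.
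\item[(P2)] If $\B$ has dimension $d$, then $K(\B)\le C\log(1+d)$.
\end{itemize}
The constant $K(\B)$ equals 1 for Hilbert spaces and is finite for subspaces of $L_q$, $1<q<\infty$. It is infinite for $L_1[0,1]$ and $C[0,1]$. The \emph{type 2 constant} of $\B$ is the least $t$ such that $\|\sum_i\pm v_i\|_{L_2}\le t(\sum_i\|v_i\|^2)^{1/2}$ for all finite families in $\B$ and independent uniform signs. Throughout, $C$ denotes a positive universal constant whose value may change.

\begin{assumption}[Parameter space]\label{as:par}
$\B\ne\{0\}$ is a separable real Banach space, and $\Theta$ is nonempty and bounded.
\end{assumption}

\begin{assumption}[Rate without discrepancy]\label{as:rate}
There are estimators $\hat\theta_n$ with values in $\cC$, and positive numbers $r_n$, such that
\begin{enumerate}[(a)]
\item $\sup_{\omega\in\Omega_0}\E_\omega\|\hat\theta_n-\vartheta(\omega)\|\le r_n$ for all $n\ge1$;
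\item $r_n\downarrow0$, $\sqrt n\,r_n$ is nondecreasing, and $r_1\ge\diam\Theta$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Norm]\label{as:norm}
$\kappa<\infty$, where $\kappa=K(\B)$ under {\rm(G)}, and $\kappa$ is the type 2 constant of $\B$ under {\rm(I)}.
\end{assumption}

The condition on $r_1$ can always be met by multiplying the rate by a constant. Nothing is assumed about the pilot outside $\Omega_0$.

\begin{thm}[Discrepancy does not change the rate]\label{thm:main}
Suppose Assumptions~\ref{as:par}--\ref{as:norm} hold, under {\rm(G)} or {\rm(I)}. Then $T$ and $\hat T_n$ take values in $\cC$, and the following hold with a universal constant $C_0\ge1$.
\begin{enumerate}[(i)]
\item $T=\vartheta$ on $\Omega_0$. More generally, let $\omega\in\Omega$, $t\in\cC$ and $\beta\ge0$ satisfy $\E_\omega\|\hat\theta_k-t\|\le r_k+\beta$ for all $k$. Then $\|T(\omega)-t\|\le C_0\beta$.
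\item For every $n\ge1$,
\[
\sup_{\omega\in\Omega}\E_\omega\|\hat T_n-T(\omega)\|\le C_0\,\kappa\,r_n .
\]
\item For every $n$ and $\omega\in\Omega$, the region $\hat{\cC}_{n,\alpha}$ contains $T(\omega)$ with probability at least $1-\alpha$. Its diameter is at most $12C_0\kappa r_n\lceil8\log(1/\alpha)\rceil^{1/2}$.
\end{enumerate}
\end{thm}

The second statement in (i) says that $T$ inherits bias bounds satisfied by the pilot. Section~\ref{sec:app} uses it to interpret $T$ when the simulator is wrong.

In the next theorem, a \emph{problem} is a choice of $(\cH,\sigma,\Omega_0,\vartheta)$ under (G) that satisfies Assumptions~\ref{as:par} and~\ref{as:rate}.

\begin{thm}[Zero--one law]\label{thm:law}
For a separable real Banach space $\B\neq\{0\}$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\B$ does not contain the spaces $\ell_1^d$ uniformly.
\item There is $C_\B<\infty$ such that every problem has an identifiable definition $T$ with values in $\cC$ and $\cR_n(T)\le C_\B r_n$ for all $n$.
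\item Every problem with $r_n=O(n^{-1/2})$ has an identifiable definition $T$ with values in the closed linear span of $\Theta$ and $\cR_n(T)\to0$.
\item Every problem with $r_n=O(n^{-1/2})$ that arises from a continuous injective simulator on a compact $\Theta$ has an identifiable definition $T$ with values in the closed linear span of $\Theta$ and $\cR_n(T)=O(n^{-1/2})$.
\end{enumerate}
\end{thm}

So there is no intermediate case. If a norm always allows uniform consistency to be kept, it always allows the full rate to be kept.

\begin{col}[Best rate over all definitions]\label{col:rate}
Consider {\rm(G)} under Assumptions~\ref{as:par} and~\ref{as:norm}, with $\vartheta$ nonconstant. Let $\cR_n^0$ be the minimax mean error for $\vartheta$ over $\Omega_0$. Suppose $\cR_n^0+n^{-1/2}\asymp r_n$, where $r_n\downarrow0$ and $\sqrt n\,r_n$ is nondecreasing. Then some identifiable definition has $\cR_n(T)\asymp r_n$, and every identifiable definition has $\liminf_n\cR_n(T)/r_n>0$.
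\end{col}

\begin{col}[Finitely many parameters]\label{col:dim}
If $\dim\B=d$, every problem has an identifiable definition with $\cR_n(T)\le C\log(1+d)\,r_n$ for all $n$. For infinitely many $d$, there are a $d$-dimensional $\B$ and a problem with $r_n=6n^{-1/2}$ in which every identifiable definition has $\sup_n\cR_n(T)/r_n\ge C^{-1}(\log d)^{1/48}$.
\end{col}

\section{Application to Least Squares Calibration}\label{sec:app}

We now take the pilot to be least squares over a finite net, and compare $T$ with the physical parameter and with the best fit. Consider (G), with $\Omega_0=\cG=\{\eta_\theta:\theta\in\Theta\}$ totally bounded. Suppose that
\[
\|\theta-\theta'\|\le\psi(\|\eta_\theta-\eta_{\theta'}\|_\cH)\qquad(\theta,\theta'\in\Theta)
\]
for a continuous, increasing and concave function $\psi$ with $\psi(0)=0$.

Let $V(h)\ge1$ be such that, for all $u\ge h$, the part of $\cG$ in any ball of radius $u$ can be covered by at most $e^{V(h)}$ balls of radius $u/2$. This is the local entropy of \citet{LeCam} and \citet{Birge}. Choose $h_n\downarrow0$ with $nh_n^2$ nondecreasing, $nh_n^2\ge\sigma^2V(h_n)$ and $h_1\ge\diam\cG$. Say that $\zeta$ has a best fit $\theta_0$ with \emph{margin} $\gamma$ if
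\[
\|\zeta-\eta_\theta\|_\cH^2\ge\|\zeta-\eta_{\theta_0}\|_\cH^2+\gamma\|\eta_\theta-\eta_{\theta_0}\|_\cH^2\qquad(\theta\in\Theta).
\]
If $\cG$ is closed and convex, every $\zeta$ has a best fit with margin 1.

\begin{col}[A stable near-best fit]\label{col:ls}
In this setting, suppose Assumptions~\ref{as:par} and~\ref{as:norm} hold, and fix $0<\tau\le\gamma\le1$. There is an identifiable definition $T:\cH\to\cC$ such that
\begin{enumerate}[(i)]
\item $\cR_n(T)\le CK(\B)\,\psi\{h_n/(\gamma\tau)\}$ for all $n$;
\item $\|T(\zeta)-\theta\|\le C\psi(\|\zeta-\eta_\theta\|_\cH)$ for all $\zeta\in\cH$ and $\theta\in\Theta$;
\item $\|T(\zeta)-\theta_0\|\le C\psi(\tau\|\zeta-\eta_{\theta_0}\|_\cH)$ whenever $\zeta$ has a best fit $\theta_0$ with margin $\gamma$.
\end{enumerate}
\end{col}

Part (ii) applies to the physical value of $\theta$. It bounds the distance from $T$ to that value in terms of the size of the true discrepancy. Part (iii) places $T$ close to the target~\eqref{eq:best} wherever that target is well separated.

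For example, let $\Theta$ be compact and convex, and let $\theta\mapsto\eta_\theta$ be Lipschitz with a Lipschitz inverse. Write $A$ for the product of the two Lipschitz constants. Then $\delta_T=\zeta-\eta_{T(\zeta)}$ is an identifiable discrepancy, and by (ii),
\[
\|\delta_T\|_\cH\le(1+CA)\min_{\theta\in\Theta}\|\zeta-\eta_\theta\|_\cH\qquad\text{for all }\zeta.
\]
By (iii), the factor improves to $1+CA\tau$ wherever the margin condition holds. For any regression estimator $\hat\zeta$, the estimator $\hat\zeta-\eta_{\hat T_n}$ of $\delta_T$ has mean error at most that of $\hat\zeta$ plus $O(h_n)$.

If $\Theta\subset\R^d$, then $V$ can be taken constant and $h_n\asymp n^{-1/2}$. This gives the rate of Theorem~1 of \citet{WSL} for the new target, uniformly over all realities and with no condition on a Hessian. In functional calibration \citep{THPDH}, $\Theta$ may instead be a H\"older ball of smoothness $\nu>0$ in $\B=L_2([0,1]^p)$. Then $V(h)=O(h^{-p/\nu})$ and $h_n\asymp n^{-\nu/(2\nu+p)}$. This is the usual rate for a correctly specified model, and it holds for every $\nu>0$.

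\section{Concluding Remarks}\label{sec:conc}

Under Gaussian errors and for the rates in Assumption~\ref{as:rate}, one property of the loss decides whether an unrestricted discrepancy can always be admitted at no cost in rate. For Euclidean and $L_2$ losses it can. There, the lack of uniform guarantees for the best fit comes from the choice of definition.

The results have limits. The definition depends on the pilot, and it is related to a physical parameter only through bounds such as Corollary~\ref{col:ls}(ii). For a fixed design it also depends on the design. The numerical constants are large, and we make no claim about performance in small samples.

Three questions remain open. The negative half of Theorem~\ref{thm:law} concerns definitions in the closed linear span of $\Theta$, and does not say what can be gained by leaving that span. Under (I) we have shown only that type 2 is sufficient. Finally, the exponents in Corollary~\ref{col:dim} do not match.

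\section*{Supplement: Proofs}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

We use one elementary remark several times. If a target lies in a given separable set, any estimator can be moved to an almost nearest point of a countable dense subset of that set. This at most doubles its error, up to an arbitrarily small amount.

\subsection{Proof of Theorem~\ref{thm:main}}

Note that $\kappa\ge1$. The first lemma is the only place where the geometry of $\B$ enters.

\begin{lem}\label{lem:smooth}
Let $k\le n$, and let $g$ be bounded and measurable with values in $\B$. Under every $\omega\in\Omega$,
\[
\bigl\|\E\{g(Y_k^*)\mid Y_n\}-\E g(Y_k)\bigr\|_{L_2}\le3\kappa\sqrt{k/n}\,\sup\|g\|.
\]
For real-valued $g$ this holds with $\kappa=1$.
\end{lem}

\begin{proof}
Under (I), the conditional mean is an average of $N=\lfloor n/k\rfloor\ge n/(2k)$ independent terms. Symmetrization and the type 2 inequality give the bound $2\kappa N^{-1/2}\sup\|g\|$, which suffices.

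Under (G), put $\rho=\sqrt{k/n}$ and $f(\xi)=g(\zeta+\sigma k^{-1/2}\xi)$. The conditional mean is
\[
U(\xi)=\E' f\bigl(\rho\xi+\sqrt{1-\rho^2}\,\xi'\bigr),
\]
where $\E'$ integrates over $\xi'$. We show that $\|U-\E U\|_{L_2}\le3\kappa\rho\|f\|_{L_2}$. The map $f\mapsto U$ is a contraction in $L_2$, which settles the case $\rho^2>1/2$. It also lets us assume, by density, that $f$ is a smooth compactly supported function of finitely many coordinates.

We use the rotation argument of Maurey and Pisier \citep{P86}. Let $\xi''$ be an independent copy of $\xi$, and put $\xi_t=\xi\sin t+\xi''\cos t$. For each $t$, the pair $(\xi_t,d\xi_t/dt)$ has the law of $(\xi,\xi'')$. Integrating the derivative of $U(\xi_t)$ over $[0,\pi/2]$ gives
\[
\|U-\E U\|_{L_2}\le\|U(\xi)-U(\xi'')\|_{L_2}\le\frac\pi2\Bigl\|\sum_i\xi_i''\,\partial_iU(\xi)\Bigr\|_{L_2}.
\]
Gaussian integration by parts shows that
\[
\partial_iU(\xi)=\frac{\rho}{\sqrt{1-\rho^2}}\,\E'\Bigl\{\xi_i'f\bigl(\rho\xi+\sqrt{1-\rho^2}\,\xi'\bigr)\Bigr\}.
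\]
Apply the definition of $K(\B)$ with $\xi$ fixed, and then integrate over $\xi$. This gives the bound $(\pi/2)\rho(1-\rho^2)^{-1/2}\kappa\|f\|_{L_2}$, which is at most $3\kappa\rho\|f\|_{L_2}$ when $\rho^2\le1/2$. For $\B=\R$, both versions of $\kappa$ equal 1.
\end{proof}

\begin{lem}\label{lem:track}
If $p_1,\dots,p_J\le1/100$, then for $1\le j\le J$,
\[
\mu_j\{\|x-c_{j-1}\|>R_j/2\}\le1/50,\qquad \mu_j\{\|x-c_j\|>7b_j\}\le1/50 .
\]
\end{lem}

\begin{proof}
The second inequality holds for $j=0$. Suppose it holds for $j-1$. Then the ball of radius $14b_j$ about $c_{j-1}$ has $\mu_{j-1}$-mass at least $1/2$. Since $p_j\le1/100$, Fubini's theorem gives a point $z$ in this ball with $\mu_j\{\|x-z\|>3b_j\}\le1/50$. As $R_j/2=17b_j$, the first inequality follows.

If $\|x-z\|\le3b_j$, then $\pi_j(c_{j-1},x)=x$. For every $x$ we have $\|\pi_j(c_{j-1},x)-z\|\le48b_j$. Thus $\|c_j-z\|\le3b_j+48b_j/50\le4b_j$, which gives the second inequality.
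\end{proof}

\begin{proof}[Proof of part (i)]
We may assume $\beta>0$, since the case $\beta=0$ follows by letting $\beta\downarrow0$. We may also assume $\beta\le a_0$, since $\diam\cC\le a_0$. Let $J$ be the largest index with $a_J\ge\beta$, so that $a_J<2\beta$.

For $1\le j\le J$, Markov's inequality gives $\mu_j\{\|x-t\|>b_j\}\le2a_j/b_j=1/400$. The same bound is trivial for $j=0$. Since $b_j+b_{j-1}=3b_j$, we get $p_j\le1/200$ and $u_j=0$ for $1\le j\le J$. Hence $s\le a_J$.

By Lemma~\ref{lem:track}, the ball of radius $7b_J$ about $c_J$ meets the ball of radius $b_J$ about $t$. Therefore $\|T-t\|\le\Lambda a_J+8b_J\le C\beta$. Taking $\omega\in\Omega_0$, $t=\vartheta(\omega)$ and $\beta=0$ gives $T=\vartheta$ on $\Omega_0$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Write $r=r_n$. We first show that
\begin{equation}\label{eq:scales}
r\le a_L\le4r,\qquad \sqrt{k_j/n}\le\sqrt2\,r/a_j\quad(1\le j\le L).
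\end{equation}
For $j\ge1$ we have $k_j\ge2$, so $r_{k_j}\ge r_{k_j-1}/\sqrt2>a_j/\sqrt2$. Together with $\sqrt{k_j}\,r_{k_j}\le\sqrt n\,r$, this gives the second claim. Next, $r\le r_{k_L}\le a_L$. If $n\ge2$, then $k_{L+1}>\lfloor n/2\rfloor$, so $a_{L+1}<r_{\lfloor n/2\rfloor}\le\sqrt3\,r$. If $n=1$, then $a_L=r$. This proves~\eqref{eq:scales}.

Put $\bar s=\max(s,a_L)$. Both $c$ and $\hat c$ are $\Lambda$-Lipschitz, so
\begin{equation}\label{eq:split}
\|\hat T_n-T\|\le\Lambda|\hat s-\bar s|+\|\hat c(\bar s)-c(\bar s)\|+4\Lambda r .
\end{equation}

\emph{The stopping point.} Let $\Delta_j=|\hat u_j-u_j|$. Lemma~\ref{lem:smooth} and~\eqref{eq:scales} give $\|\Delta_j\|_{L_2}\le Cr/a_j$. Levels $j>L$ contribute at most $a_L$ to the supremum in~\eqref{eq:T}, so
\[
\bar s=\max\Bigl\{a_L,\max_{1\le j\le L}a_{j-1}u_j^2\Bigr\}.
\]
A level with $a_{j-1}<\bar s$ cannot attain this maximum, and cannot raise $\hat s$ above $\bar s$. Also $a_{j-1}u_j^2\le\bar s$ for every $j$. Summing over the levels $1\le j\le L$ with $a_{j-1}\ge\bar s$, we obtain
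\[
|\hat s-\bar s|\le\sum_ja_{j-1}|\hat u_j^2-u_j^2|\le\sum_j\Bigl(2\sqrt{\bar s\,a_{j-1}}\,\Delta_j+a_{j-1}\Delta_j^2\Bigr).
\]
In these sums $a_j\ge\bar s/2\ge r/2$. Summing two geometric series gives
\begin{equation}\label{eq:stop}
\E|\hat s-\bar s|\le C\sum_j\Bigl(r\sqrt{\bar s/a_j}+r^2/a_j\Bigr)\le Cr .
\end{equation}

\emph{The centers.} If $\bar s=a_0$, the middle term of~\eqref{eq:split} is zero. Otherwise choose $1\le J\le L$ with $a_J\le\bar s<a_{J-1}$. This index is not random. The middle term is at most $e_{J-1}+e_J$, where $e_j=\|\hat c_j-c_j\|$. For $1\le j\le J$ we have $a_{j-1}>s$, so $u_j<1$ and $p_j<1/100$. Thus Lemma~\ref{lem:track} applies. For these $j$ put
\[
N_j=\Bigl\|\int\{\pi_j(c_{j-1},x)-c_{j-1}\}\,d(\hat\mu_j-\mu_j)(x)\Bigr\|,\qquad
q_j=\hat\mu_j\{\|x-c_{j-1}\|>R_j/2\}.
\]
The integrand has norm at most $R_j$. By Lemma~\ref{lem:smooth} and~\eqref{eq:scales}, $\|N_j\|_{L_2}\le C\kappa r$, and $q_j$ has standard deviation at most $Cr/a_j$. By Lemma~\ref{lem:track}, $\E q_j\le1/50$. Call level $j$ \emph{bad} if $N_j>R_j/8$ or $q_j>1/12$. Chebyshev's inequality gives
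\[
P(j\text{ is bad})\le\min\{1,C\kappa^2r^2/a_j^2\}.
\]

Radial projection onto a ball is 2-Lipschitz in any normed space, so $c\mapsto\pi_j(c,x)$ is 3-Lipschitz. Suppose $e_{j-1}\le R_j/2$. Then $\pi_j(\hat c_{j-1},x)=x=\pi_j(c_{j-1},x)$ whenever $\|x-c_{j-1}\|\le R_j/2$. If level $j$ is not bad, it follows that
\[
e_j\le N_j+3q_je_{j-1}\le N_j+e_{j-1}/4\le R_j/4=R_{j+1}/2 .
\]
Since $e_0=0$, this recursion holds until the first bad level.

At every level we have $e_j\le e_{j-1}+2R_j$. So if the first bad level is $i\le j$, then $e_j\le R_i/2+2\sum_{l\ge i}R_l\le5R_i$. Combining the two cases, for $j\le J$,
\[
\E e_j\le\sum_{i=1}^j4^{i-j}\,\E N_i+5\sum_{i\ge1}R_i\min\{1,C\kappa^2r^2/a_i^2\}\le C\kappa r .
\]
The last step splits the second sum at $a_i=\kappa r$. Together with~\eqref{eq:split} and~\eqref{eq:stop}, this proves (ii).
\end{proof}

\begin{proof}[Proof of part (iii)]
If $n<\ell$, coverage is certain and $\diam\cC\le r_1\le\sqrt\ell\,r_n$. Otherwise each of the $\ell$ estimates is within $4C_0\kappa r_k$ of $T$ with probability at least $3/4$. By Hoeffding's inequality, coverage fails with probability at most $e^{-\ell/8}\le\alpha$. Any two points of the region are within $4C_0\kappa r_k$ of a common estimate. Since $r_k\le\sqrt{2\ell}\,r_n$, the diameter bound follows.
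\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}

By (P1) and Theorem~\ref{thm:main}, (i) implies (ii). Clearly (ii) implies (iii) and (iv). It remains to refute (iii) and (iv) when $\B$ contains the spaces $\ell_1^d$ uniformly.

We first build finite-dimensional problems with $\sigma=1$. The simulator outputs form a code. The parameter records the position of a codeword and, with a small $\ell_1$ weight, its identity. Norms of this kind come from counterexamples to Lipschitz extension \citep{JL,Kalton,MN}. The choice of the code is the soft covering argument of \citet{Wyner}.

Write $|\cdot|$ for the Euclidean norm. Fix integers $k\ge2^{16}$ and $D\ge1$, and put
\[
N=(4k)^D,\qquad b=\frac1{128k^2},\qquad w=\frac b{8k}=2^{-10}k^{-3}.
\]

\begin{lem}\label{lem:code}
There is a set $M\subset\R^D$ of $N$ points, at mutual distances at least $b\sqrt D$, with the following property. If $m$ is uniform on $M$, and $\zeta$ and $\xi$ are standard normal, all independent, then the laws of $m+k^{-1/2}\xi$ and $\zeta+k^{-1/2}\xi$ are within $2^{-D/2}$ in total variation.
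\end{lem}

\begin{proof}
Draw the points independently from $N(0,I_D)$. A ball of radius $b\sqrt D$ has volume at most $(2\pi eb^2)^{D/2}$, and the difference of two points has density at most $(4\pi)^{-D/2}$. So the separation fails with probability at most $N^2(2b)^D=4^{-D}$.

Let $Q=N(0,(1+1/k)I_D)$, and let $f_m$ be the density of $N(m,I_D/k)$ with respect to $Q$. For standard normal $m$ we have $\E f_m(y)=1$, and a Gaussian integral gives $\E\int f_m^2\,dQ=(1+k)^D$. Hence
\[
\E\int\Bigl(\frac1N\sum_{m\in M}f_m-1\Bigr)^2dQ\le\frac{(1+k)^D}N\le2^{-D}.
\]
With probability at least $1/2$, the integral is at most $2^{1-D}$. Some draw therefore satisfies this bound and is separated. The Cauchy--Schwarz inequality gives the total variation bound.
\end{proof}

Let $v(y)$ be the Euclidean projection of $y/\sqrt D$ onto the unit ball, so that $|v(y)-v(y')|\le|y-y'|/\sqrt D$. Give $\R^M\times\R^D$ the norm $\|(z,x)\|=\|z\|_1+|x|$, and write $t^{(2)}$ for the second component of an element $t$. Take $\cH=\R^D$, $\Omega_0=M$ and
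\[
\vartheta(m)=(w\mathbf 1_m,\,v(m)),
\]
where $\mathbf 1_m$ is a coordinate vector. Then $\|\vartheta(m)\|\le2$, and these vectors span the $N$-dimensional space
\[
E_{k,D}=\Bigl\{\Bigl(wz,\sum_{m\in M}z_mv(m)\Bigr):z\in\R^M\Bigr\}.
\]

\begin{lem}\label{lem:upper}
For every real $n>0$, some estimator based on $m+n^{-1/2}\xi$, with values in $\vartheta(M)$, has mean error at most $6n^{-1/2}$ for all $m\in M$.
\end{lem}

\begin{proof}
Let $Y=m+n^{-1/2}\xi$, let $\hat m$ be a codeword nearest to $Y$, and consider $(w\mathbf 1_{\hat m},v(Y))$. Its second component has mean error at most $n^{-1/2}$. Its first component has mean error $2wP(\hat m\ne m)$, which is at most $2n^{-1/2}$ if $n\le w^{-2}$.

If $n>w^{-2}$, then $nb^2\ge64k^2\ge16\log(4k)$, and so
\[
P(\hat m\ne m)\le(4k)^De^{-nb^2D/8}\le e^{-nb^2/16}\le\frac4{b\sqrt n}.
\]
The first component then has mean error at most $n^{-1/2}$. In both cases the total is at most $3n^{-1/2}$. Moving to a nearest point of $\vartheta(M)$ at most doubles it.
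\end{proof}

\begin{lem}\label{lem:lower}
Let $T:\R^D\to E_{k,D}$ equal $\vartheta$ on $M$. Let $\hat T_k$ and $\hat T_n$ be estimators with values in $E_{k,D}$, at sample sizes $k$ and $n\ge1$, whose mean errors are at most $\epsilon_k$ and $\epsilon_n$ for all $\zeta\in\R^D$. If $\epsilon_k\le2^{-8}$ and $D\ge2^{17}n^2w^{-3}$, then $\epsilon_n\ge w/64$.
\end{lem}

\begin{proof}
We may assume that $T$ is measurable. Indeed, the pointwise mean errors of $\hat T_k$ and $\hat T_n$ about a point $t$ are measurable in $\zeta$ and continuous in $t$. The points $t$ that satisfy both error bounds form a nonempty compact set, and outside $M$ we can replace $T(\zeta)$ by a measurable selection from that set.

\emph{Step 1: $T$ must follow a Gaussian reality.} Let $\zeta\sim N(0,I_D)$, and let
\[
G=\Bigl\{\zeta:\ \|T(\zeta)\|\le3,\quad |\zeta|\le2\sqrt D,\quad \langle T^{(2)}(\zeta),\zeta\rangle\ge\sqrt D/2\Bigr\}.
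\]
We claim that $P(\zeta\in G)\ge3/4$. At any reality $y$, with data $Y=y+k^{-1/2}\xi$, Markov's inequality shows that
\begin{equation}\label{eq:close}
\|\hat T_k(Y)-T(y)\|+|v(Y)-v(y)|\le1/8
\end{equation}
with probability at least $1-8(\epsilon_k+k^{-1/2})\ge15/16$. For $y\in M$, this implies
\begin{equation}\label{eq:event}
\|\hat T_k(Y)\|\le5/2,\qquad|\hat T_k^{(2)}(Y)-v(Y)|\le1/8 .
\end{equation}
The event~\eqref{eq:event} depends on the data alone. By Lemma~\ref{lem:code}, it has probability at least $15/16-2^{-D/2}$ when the reality is $\zeta$.

If~\eqref{eq:close} holds with $y=\zeta$ and~\eqref{eq:event} also holds, then $\|T(\zeta)\|\le3$ and $|T^{(2)}(\zeta)-v(\zeta)|\le1/4$. By Chebyshev's inequality, $0.9\le|\zeta|/\sqrt D\le1.1$ except with probability at most $56/D$. On these three events,
\[
\langle T^{(2)}(\zeta),\zeta\rangle/\sqrt D\ge0.81-1.1/4>1/2 .
\]
Hence $P(\zeta\in G)\ge7/8-2^{-D/2}-56/D\ge3/4$.

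\emph{Step 2: two posterior draws use different codewords.} Let $Y=\zeta+n^{-1/2}\xi$, and let $\zeta'$ be a conditionally independent draw from the law of $\zeta$ given $Y$. Then $\zeta$ and $\zeta'$ are jointly normal, each standard, with coordinatewise correlation $\rho=n/(n+1)$. Let $wz$ and $wz'$ be the first components of $T(\zeta)$ and $T(\zeta')$. Since $(\zeta',Y)$ and $(\zeta,Y)$ have the same law,
\begin{equation}\label{eq:post}
w\,\E\|z-z'\|_1\le2\epsilon_n .
\end{equation}

Put $o_m=|\langle v(m),\zeta\rangle|/\sqrt D$, define $o_m'$ in the same way from $\zeta'$, and let $h=w/12$. If $\zeta\in G$, then $\|z\|_1\le3/w$ and $o_m\le2$. Moreover $\sum_m|z_m|o_m\ge1/2$, because $T^{(2)}(\zeta)=\sum_mz_mv(m)$. The terms with $o_m<h$ contribute at most $1/4$ to this sum. Therefore
\[
\sum_{m:\,o_m\ge h}|z_m|\ge1/8\qquad\text{when }\zeta\in G.
\]

Let $S=\{m:o_m\ge h,\ o_m'<o_m\}$ and $q=\{(1-\rho)^2h^2D\}^{-1}$. Given $\zeta$, we have $o_m'\le\rho o_m+|Z|$, where $Z$ is centered normal with variance at most $1/D$. So $P(m\notin S\mid\zeta)\le q$ whenever $o_m\ge h$. Similarly, given $\zeta'$, we have $o_m\le\rho o_m'+|Z'|$ with $Z'$ of the same kind. Membership in $S$ forces $|Z'|\ge(1-\rho)h$, so $P(m\in S\mid\zeta')\le q$ for every $m$.

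With probability at least $1/2$, both $\zeta$ and $\zeta'$ lie in $G$. On that event,
\[
\|z-z'\|_1\ge\sum_{m\in S}(|z_m|-|z_m'|)\ge\frac18-\sum_{m\notin S:\,o_m\ge h}|z_m|-\sum_{m\in S}|z_m'| .
\]
Take expectations over the event. For the first subtracted sum, condition on $\zeta$ and use $\|z\|_1\le3/w$ on $G$. For the second, condition on $\zeta'$. This gives
\[
\E\|z-z'\|_1\ge\frac1{16}-\frac{6q}w=\frac1{16}-\frac{864(n+1)^2}{w^3D}\ge\frac1{32}.
\]
The lemma now follows from~\eqref{eq:post}.
\end{proof}

We now place all of these problems inside $\B$. Enumerate the pairs $(k,D)$ by $i=1,2,\dots$, and write $M_i$, $\vartheta_i$ and $E_i$ for the corresponding objects.

\emph{Embedding.} By Khintchine's inequality, each $E_i$ embeds in some $\ell_1^d$ with distortion at most 2. Every closed finite-codimensional subspace $Z\subset\B$ has $K(Z)=\infty$, since otherwise $K(\B)$ would be finite. By (P1), there is therefore a linear map $J_i:E_i\to Z$ with $\|t\|/4\le\|J_it\|\le\|t\|$.

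Choose these maps inductively, as in Mazur's construction of basic sequences. Let $Z_0=\B$, take $J_iE_i\subset Z_{i-1}$, and put $W_i=J_1E_1+\dots+J_iE_i$. Choose finitely many norm-one functionals whose maximum at each $f\in W_i$ is at least $\|f\|/2$. Let $Z_i$ be their common kernel in $Z_{i-1}$. Then $\|f\|\le2\|f+z\|$ for $f\in W_i$ and $z\in Z_i$. Hence, on the closed span $W$ of all the $J_iE_i$, the partial sum projections have norm at most 2. The projection $P_i$ onto $J_iE_i$ thus has norm at most 4.

\emph{The simulator.} Let $\cH=\ell_2$ and $\sigma=1$. For $m\in M_i$, assign to the parameter $\lambda_iJ_i\vartheta_i(m)$ the output $(l_i,\lambda_im,0,0,\dots)$. The scales $\lambda_i$ and labels $l_i$ are chosen in one of two ways.
\begin{enumerate}[(A)]
\item Take $\lambda_i=1$ and $l_i=i$.
\item Take $l_i=\lambda_i$, where $1/\lambda_i$ is a positive integer, $\lambda_{i+1}\le\lambda_i/2$, and $\lambda_i\max_{m\in M_i}|m|\to0$. Add the parameter $0$ with output $0$, and give it label and scale $0$.
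\end{enumerate}
In both cases $\diam\Theta\le4$, and the closed span of $\Theta$ is $W$. In case (B), $\Theta$ is compact and the simulator is continuous and injective.

To estimate the parameter on $\Omega_0$, choose a label $l_j$ nearest to the first coordinate of the data, and apply Lemma~\ref{lem:upper} in block $j$ after rescaling. Let $i$ be the true block. The event $j=i$ contributes at most $6\lambda_i(n\lambda_i^2)^{-1/2}=6n^{-1/2}$ to the mean error, or nothing if $\lambda_i=0$. If $j\ne i$, the error is at most
\[
4\max(\lambda_i,\lambda_j)\le8|l_i-l_j|\le16|\xi_1|n^{-1/2}.
\]
So Assumption~\ref{as:rate} holds with $r_n=22n^{-1/2}$.

\emph{The contradiction.} Let $T:\cH\to W$ be an identifiable definition. Then
\[
T_i(\zeta)=\lambda_i^{-1}J_i^{-1}P_i\,T(l_i,\lambda_i\zeta,0,0,\dots)
\]
takes values in $E_i$ and equals $\vartheta_i$ on $M_i$. Data for block $i$ at sample size $n$ can be rescaled and completed with simulated coordinates, to give data for the full problem at sample size $n/\lambda_i^2$. Averaging an estimator over the simulated coordinates does not increase its mean error. Using the remark at the start of the supplement, we obtain
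\[
\cR_n(T_i)\le32\lambda_i^{-1}\cR_{n/\lambda_i^2}(T).
\]

Suppose that $\cR_n(T)\to0$ in case (A), or that $\cR_n(T)=O(n^{-1/2})$ in case (B). Then $\bar\epsilon_n=\sup_i\cR_n(T_i)\to0$. Choose $k\ge2^{16}$ with $\bar\epsilon_k<2^{-8}$, then $n$ with $\bar\epsilon_n<w/64$, and then $D\ge2^{17}n^2w^{-3}$. The block $(k,D)$ contradicts Lemma~\ref{lem:lower}. Thus (iii) and (iv) both fail. \qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{col:rate}]
Nearly minimax estimators, moved into $\cC$, satisfy Assumption~\ref{as:rate} with a constant multiple of $r_n$. Theorem~\ref{thm:main} then gives the upper bound.

Every identifiable definition has $\cR_n(T)\ge\cR_n^0$. Next take $\zeta,\zeta'\in\Omega_0$ with $\vartheta(\zeta)\ne\vartheta(\zeta')$, and divide the segment between them into $l=\lceil\sqrt n\,\|\zeta-\zeta'\|_\cH/\sigma\rceil$ equal steps. Across some step, $T$ changes by at least $\|\vartheta(\zeta)-\vartheta(\zeta')\|/l$. The data distributions at the two ends of that step are within $1/2$ in total variation. Hence $\cR_n(T)\ge\|\vartheta(\zeta)-\vartheta(\zeta')\|/(4l)$, which is of order $n^{-1/2}$.
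\end{proof}

\begin{proof}[Proof of Corollary~\ref{col:dim}]
The first statement follows from Theorem~\ref{thm:main} and (P2). For the second, take $\B=E_{k,D}$ with $D=2^{47}k^{23}$, and let $n=k^7$. Lemma~\ref{lem:upper} gives the stated rate. By Lemma~\ref{lem:lower}, either $\cR_k(T)\ge2^{-8}$ or $\cR_n(T)\ge2^{-16}k^{-3}$. In both cases $\sup_j\sqrt j\,\cR_j(T)\ge2^{-16}\sqrt k$. Finally, $d=(4k)^D$ satisfies $\log d\le Ck^{24}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{col:ls}]
Fix $k$, and write $h=h_k$ and $V=V(h)$. Take a maximal subset of $\cG$ whose points are more than $h$ apart. Let $\hat g=\eta_{\hat\theta_k}$ minimize $\|g\|_\cH^2-2\langle Y_k,g\rangle$ over this net. By repeated halving, a ball of radius $2^lh$ contains at most $e^{(l+1)V}$ net points.

We use a standard peeling bound. Fix a net point $g_*$, a number $0<a\le1$, and $u_0\ge128h/a^2$. Suppose that every net point $g$ with $u=\|g-g_*\|_\cH\ge u_0$ satisfies
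\begin{equation}\label{eq:gap}
\|g-\zeta\|_\cH^2-\|g_*-\zeta\|_\cH^2\ge au^2/2 .
\end{equation}
By the Gaussian tail bound, such a point is selected with probability at most $\exp\{-ka^2u^2/(32\sigma^2)\}$. Since $kh^2\ge\sigma^2V$,
\begin{equation}\label{eq:peel}
\E\|\hat g-g_*\|_\cH\le2u_0+\sum_{l:\,2^lh\ge u_0}2^{l+1}h\exp\{(l+2)V-a^24^lV/32\}\le3u_0 .
\end{equation}
The last step uses $V\ge1$ and the fact that $a^24^l/32\ge2^{l+2}$ in this sum.

For any $\theta\in\Theta$, choose $g_*$ within $h$ of $\eta_\theta$. The left side of~\eqref{eq:gap} is at least $u^2-2u\|g_*-\zeta\|_\cH$. So~\eqref{eq:gap} holds with $a=1$ and $u_0=128(h+\|\zeta-\eta_\theta\|_\cH)$. By~\eqref{eq:peel},
\[
\E\|\hat g-\eta_\theta\|_\cH\le C(h+\|\zeta-\eta_\theta\|_\cH).
\]

If $\zeta$ has a best fit $\theta_0$ with margin $\gamma$, put $\Delta=\|\zeta-\eta_{\theta_0}\|_\cH$ and choose $g_*$ within $h$ of $\eta_{\theta_0}$. For $u\ge h$, the left side of~\eqref{eq:gap} is at least $\gamma(u-h)^2-2h\Delta-h^2$. So~\eqref{eq:gap} holds with $a=\gamma$ and $u_0=128\{h/\gamma^2+(h\Delta/\gamma)^{1/2}\}$. Since $\tau\le\gamma$,
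\[
\E\|\hat g-\eta_{\theta_0}\|_\cH\le C\{h/(\gamma\tau)+\tau\Delta\}.
\]

Set $r_k=C_1\psi\{h_k/(\gamma\tau)\}$, with $C_1\ge1$ a large universal constant. By Jensen's inequality and the concavity of $\psi$, the two bounds become
\[
\E\|\hat\theta_k-\theta\|\le r_k+C_1\psi(\|\zeta-\eta_\theta\|_\cH),\qquad
\E\|\hat\theta_k-\theta_0\|\le r_k+C_1\psi(\tau\Delta).
\]
The first gives Assumption~\ref{as:rate}(a). Assumption~\ref{as:rate}(b) follows from the conditions on $h_k$, because $\psi(u)/u$ is nonincreasing and $\diam\Theta\le\psi(\diam\cG)$. Part (i) is now Theorem~\ref{thm:main}(ii). Parts (ii) and (iii) follow by applying Theorem~\ref{thm:main}(i) to the last display.
\end{proof}

\end{document}
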